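# Evolving a Learner for the Adaptive Toolbox

Claude

*Autonomous unpublished manuscript*

## The Trade-off Between the Length of a Life and the Number of Lives

### Abstract

The adaptive toolbox is thought to be a product of evolution and learning. We ask how far one can substitute for the other. In our model, individuals learn by trial and error from $\ell$ situations, and evolution observes only their fitness. The environment is arbitrary, except that some toolbox with $k$ levels of fast-and-frugal trees over $n$ pieces of information is always right. The case $k=2$ is a selector with heuristics.

For fixed $k$, a fixed set of actions and a fixed target accuracy of at least 90% (but below 100%), we bound the worst-case number of lives needed to obtain a good toolbox. It is $\exp(n^{(k-\alpha)/2+o(1)})$ when $\ell=n^\alpha$ with $k-\frac12\le\alpha<k$, and $\exp(n^{1/3+o(1)})$ when $3\le\ell\le n^{o(1)}$. For the lengths in between, we place the exponent of $n$ between $1/4$ and $1/3$. The lower bounds are unconditional and already apply to beating chance by a constant. Since $O(n^k\log n)$ trials let an individual learn a good toolbox alone, polynomially many lives can reduce this worst-case requirement by only a polylogarithmic factor.

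# 1 Introduction

A person who decides what to eat, or whom to trust, often consults only a few facts. Gigerenzer and Todd (1999) explain the success of such decisions by an *adaptive toolbox*, a collection of simple heuristics that fit the environment. The explanation is complete only if some feasible process could have produced that fit.

## 1.1 Evolution and learning

The two candidate processes have complementary limits. An individual sees situations in detail, but sees few of them. Evolution draws on many lives, but registers only how well each one went. It is natural to hope that they compensate for each other. Evolution supplies a learning rule, learning exposes differences in fitness, and selection uses those differences to improve the next generation. This idea goes back to Baldwin (1896).

## 1.2 Motivation

Sweers (2015) formalized the toolbox and showed that adapting it is intractable under size constraints. She discussed evidence that evolution alone does not suffice, and noted that the combination of evolution and learning had not been ruled out. Her formalization hands the whole environment to the adapting process, so it cannot distinguish the two.

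We distinguish them by the information they receive, and we impose no limits on computation or toolbox size. We also assume that a perfect toolbox exists. Let $\Lambda(n,\ell)$ be the worst-case number of lives of length $\ell$ needed to find a good toolbox with $k$ levels. For fixed $k$, action set and accuracy, our main result is
$$\log\Lambda(n,\ell)=\sqrt{n^k/\ell}\quad\text{up to polylogarithmic terms and factors, for } n^{k-1/2}\le\ell\le n^k .$$
For a selector with heuristics, for example, lives of length $n^{3/2}$ require $\exp(n^{1/4+o(1)})$ individuals, and that many suffice. Learning thus lowers the exponent of the evolutionary cost, at a rate that we determine in this range.

## 1.3 Outline

Section 2 reviews earlier work. Section 3 gives the model and three research questions. Section 4 answers them, and Section 5 discusses the scope of the answers.

# 2 Background

## 2.1 Research on toolbox adaptation

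Schmitt and Martignon (2006) proved that ordering the cues of Take The Best is NP-hard. Sweers (2015), Otworowska et al. (2018) and Rich et al. (2021) obtained intractability results for whole toolboxes. These results concern computing time and rest on complexity assumptions. Otworowska et al. (2015) studied evolution directly, using analysis and simulations of a simple environment. None of this work measures how lifetime experience trades against the number of lives.

## 2.2 Research on evolution with and without learning

Hinton and Nowlan (1987) gave a computational example in which learning guides evolution. Its interpretation is disputed (Santos, Szathmáry, & Fontanari, 2015). Benito, Lutzeyer and Doerr (2026) analyze particular evolutionary algorithms with local search.

The closest predecessor of our work is in Valiant's (2009) model of evolvability, where individuals do not learn. Feldman (2008) showed that decision lists, which are single fast-and-frugal trees, cannot be evolved efficiently under arbitrary distributions with right-or-wrong feedback. He used communication lower bounds such as that of Buhrman, Vereshchagin and de Wolf (2007); see also Feldman (2011). Those bounds concern a fixed behavior, rather than one that depends on earlier examples. Our analysis also concerns how well one can predict from few examples, a subject studied by Goldman, Kearns and Schapire (1995).

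## 2.3 Origins of the techniques

The lower bound starts from Beigel's (1994) analysis of decision lists. We use interpolation weights of the kind in Špalek (2008), combined in stages in the spirit of Thaler (2016). The additional task here is to conceal the stages from a learner.

The upper bounds use the tree-building procedure of Ehrenfeucht and Haussler (1989), with statistical estimates as in Kearns (1998). The use of Chebyshev polynomials follows Klivans and Servedio (2004, 2006). Diakonikolas, Kane and Ren (2025) use examples to make inputs sparse before applying such polynomials. Our method for obtaining sparsity, Lemma 4.6, is different from theirs.

# 3 Methods

## 3.1 Formalizing adaptation

### 3.1.1 The environment

There are $n$ Boolean pieces of information and a set $A$ of $q\ge2$ actions. A *situation* $x\in\{0,1\}^n$ is identified with its set of true pieces. A *cue* asks whether a given piece is true, or whether it is false.

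An *environment* consists of a distribution $\mu$ on situations and a nonempty set $D(x)\subseteq A$ of satisfactory actions for each $x$. A *policy* $h$ assigns to every situation a distribution on actions. Its ecological rationality $er(h)$ is the probability that it acts satisfactorily. We write $\upsilon$ for the uniform distribution on $A$, and put
$$b=\mathbb E_\mu|D(x)|/q,\qquad u(x,a)=\mathbf 1[a\in D(x)]-|D(x)|/q .$$
Thus $b$ is the performance of guessing, and $u(x,a)$ is the gain of action $a$ over guessing.

### 3.1.2 The toolbox

A toolbox of depth $0$ is an action. A toolbox of depth $k$ is a possibly empty list of pairs $(c_i,f_i)$ followed by a default. Each $c_i$ is a cue, and each $f_i$ and the default are toolboxes of depth $k-1$. It runs $f_i$ for the first true cue $c_i$, and runs the default if there is none.

Depth 1 gives fast-and-frugal trees. Depth 2 gives the toolboxes of Sweers (2015) without size limits. Her default is the first heuristic, but any other default is obtained by appending the negation of the last selector cue. An environment is *$k$-solvable* if some toolbox of depth $k$ has $er=1$.

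We use two descriptions of a toolbox of depth $k$.

- **Leaves.** After removing cues already settled on their branch, it has at most $(n+1)^k$ leaves. The situations reaching a leaf are described by a conjunction of cues.
- **Rules.** A *test* is a conjunction of at most $k$ cues, possibly empty. There are $N\le(2n+1)^k$ tests. List the leaves in order, keeping for each only the cues found true on the way to it, and delete repeated tests. This gives an equivalent list of at most $N$ test–action rules, in which the first true test decides (Blum, 1992).

### 3.1.3 Individuals and evolution

A *life* consists of $\ell$ trials with independent situations drawn from $\mu$. In each trial the individual sees the situation, acts, and finds out whether the action was satisfactory. Its *genotype* is an arbitrary randomized rule for acting on the current situation and its own past. Its *fitness* is its number of successes.

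A *Darwinian process* chooses genotypes one after another and observes only the fitness of each individual. Its choices may depend arbitrarily on earlier observations. This includes mutation, recombination and selection in populations of any size. Fix $0<\varepsilon\le1/10$.

> DARWINIAN TOOLBOX ADAPTATION
> **Input:** Access to an unknown $k$-solvable environment through the fitness of lives of length $\ell$.
> **Output:** With probability at least $2/3$, a toolbox of depth $k$ with $er\ge1-\varepsilon$.

Let $\Lambda(n,\ell)$ be the least number of lives with which some process solves this problem in every $k$-solvable environment. Throughout, $k\ge1$, $q$ and $\varepsilon$ are fixed, implied constants may depend on them, and $n$ is large.

## 3.2 The research questions

1. Which ability of an individual determines the number of lives?
2. How many lives are necessary?
3. How many lives are sufficient?

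# 4 Results

## 4.1 RQ1: Which ability determines the number of lives?

### 4.1.1 Introducing predictors and probes

Consider a random environment that has exactly one satisfactory action in every situation. A *labelled example* is a random situation together with that action. A *predictor* receives independent labelled examples and guesses the action for a fresh situation. The random environment is *$(m,\delta)$-unpredictable* if every predictor with $m$ examples is right with probability at most $1/q+\delta$.

For a function $\phi$ from situations to $[0,1]$, put
$$\operatorname{corr}(\phi,a)=\mathbb E_\mu[\phi(x)u(x,a)].$$
A *probe* is a randomized rule that uses the first $\ell-3$ trials to choose a pair $(\phi,a)$. It has *strength* $\gamma$ if $\mathbb E\operatorname{corr}(\phi,a)^2\ge\gamma$ in every $k$-solvable environment with $b\le1-\varepsilon/2$.

### 4.1.2 Analyzing predictors and probes

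**Lemma 4.1.** *In an $(\ell+1,\delta)$-unpredictable environment, a Darwinian process with $L$ lives returns a toolbox with expected ecological rationality at most $1/q+(L\ell+1)\sqrt{q\delta}$. This holds even if it sees each individual's entire sequence of successes and failures.*

*Proof.* Let $h$ be a policy computed from at most $\ell$ labelled examples. Take one more example $(x,y)$, and let $X$ be the probability that $h(x)$ gives to $y$, minus $1/q$. On a fresh situation $x'$, predict according to
$$\upsilon+(X/q)(h(x')-\upsilon).$$
This is a probability distribution. It is right with probability $1/q+\mathbb E(er(h)-1/q)^2/q$. Hence
$$\mathbb E\,|er(h)-1/q|\le\sqrt{q\delta}.\tag{4.1}$$

For a fixed genotype, (4.1) applies to the policy used in each trial. Averaged over environments, the sequence of successes is therefore within total variation distance $\ell\sqrt{q\delta}$ of $\ell$ independent coins of bias $1/q$.

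Compare the process with a run that receives such coins instead. In that run the genotypes are independent of the environment. Coupling the runs life by life, they differ with probability at most $L\ell\sqrt{q\delta}$. The output of the second run is also independent of the environment, so (4.1) applies to it. ∎

**Lemma 4.2.** *If $3\le\ell\le n^k$ and a probe of strength $\gamma$ exists, then $\Lambda(n,\ell)\le n^{O(1)}/\gamma^2$.*

*Proof.* First estimate the performance of each constant action to within $\varepsilon/4$. Return an action whose estimate is at least $1-3\varepsilon/4$, if there is one. Otherwise $b\le1-\varepsilon/2$.

For a conjunction $C$ and an action $a'$, let
$$\operatorname{err}(C,a')=\Pr[C(x)\text{ is true and }a'\notin D(x)].$$
To estimate it, use the genotype that runs the probe and then does the following.

1. Play $a'$. Put $Y=1$ if $C$ is true and the action fails, and $Y=0$ otherwise.
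2. Choose a random sign $\sigma$. Play $a$ if $\sigma=1$, and guess otherwise. Put $X=\sigma\phi(x)\mathbf 1[\text{success}]$. Given $(\phi,a)$, its mean is $\operatorname{corr}(\phi,a)/2$.
3. Play according to $\upsilon+(YX\phi(x)/q)(\mathbf e_a-\upsilon)$, where $\mathbf e_a$ puts all its mass on $a$.

Compare this genotype with a control that guesses in the last trial. Their mean fitnesses differ by $\operatorname{err}(C,a')\,\Gamma$, where
$$\Gamma=\mathbb E\operatorname{corr}(\phi,a)^2/(2q)\ge\gamma/(2q).$$
Replacing $Y$ by $1$ makes the difference $\Gamma$. By Hoeffding's inequality, $n^{O(1)}/\gamma^2$ lives estimate the ratio to within $\tau=\varepsilon/(2(n+1)^k)$, with failure probability $2^{-n}$.

Now run the following procedure with $C$ empty and $j=k$.

> FIND$(C,j)$
> 1. If some action has estimated error at most $\tau$ on $C$, return it. Otherwise, if $j=0$, fail.
> 2. Look for a cue $c$ on a piece not fixed by $C$ for which FIND$(C\wedge c,j-1)$ succeeds. If there is none, fail.
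> 3. For the first such $c$, return the toolbox that runs this result when $c$ is true and the result of FIND$(C\wedge\neg c,j)$ otherwise. Fail if the latter call fails.

The procedure makes $n^{O(1)}$ calls. Suppose that all estimates are accurate, and let $f$ be a perfect toolbox. We claim that FIND$(C,j)$ succeeds whenever $f$ agrees on $C$ with a toolbox of depth $j$.

Use induction on the number of unfixed pieces. If $f$ is constant on $C$, step 1 succeeds. Otherwise, some cue $c$ on an unfixed piece makes $f$ agree on $C\wedge c$ with a toolbox of depth $j-1$. So step 2 finds a cue. Whichever cue it finds, $f$ still has depth $j$ on $C\wedge\neg c$, which proves the claim.

The output has at most $(n+1)^k$ leaves, each contributing error at most $2\tau$. ∎

The answer to RQ1 is that the relevant ability is a small advantage over guessing. Without one, fitness is uninformative. With one, an individual can use it to convey statistics about the environment.

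## 4.2 RQ2: How many lives are necessary?

**Theorem 4.3.** *Let $1\le\ell\le n^k$ and*
$$d_0=\max\Big\{\min\big\{n^{1/4},\sqrt{n^k/\ell}\big\},\ n^{1/3}/\sqrt\ell\Big\}.$$
*There is a distribution over $k$-solvable environments under which every Darwinian process with $L\ge1$ lives returns a toolbox with expected ecological rationality at most*
$$1/q+O(L\ell)\,e^{-\Omega(d_0)}.$$
*Each environment is uniform on a set of situations and has one satisfactory action per situation. In particular, $\log\Lambda(n,\ell)\ge\Omega(d_0)-O(\log n)$.*

### 4.2.1 Introducing the environments

**Step 1. Interpolation weights.** Fix an integer $d\ge1$, and put
$$K=16q,\qquad T=Kd^2,\qquad \beta=1/(2Kd).$$
Lagrange interpolation at the nodes $1,K,4K,\dots,d^2K$ gives weights $\lambda(t)$ with
$$p(0)=\sum_t\lambda(t)p(t)$$
for every polynomial $p$ of degree at most $d$. Put $\lambda(t)=0$ elsewhere, and write $\lambda=\lambda^+-\lambda^-$ for the positive and negative parts. For $1\le i\le d$,
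$$|\lambda(Ki^2)|=\frac{2}{Ki^2-1}\cdot\frac{(d!)^2}{(d-i)!\,(d+i)!}\le\frac{2e^{-i^2/(2d)}}{Ki^2-1}.$$
Thus $\sum_{t>1}|\lambda(t)|e^{\beta t}\le4/K$. The weights sum to $1$, so $\lambda(1)\in[7/8,9/8]$. It follows that
$$\sum_t\lambda^-(t)e^{\beta t}\le\frac1{4q},\qquad\sum_t|\lambda(t)|e^{\beta t}\le2.\tag{4.2}$$

**Step 2. Pools and patterns.** For each stage $j\le d$ and each action $a$, take a *pool* $P_{j,a}$ of at least $T$ pieces. The pools are disjoint. Further pieces serve as *padding*.

A *pattern* is a sequence $z=((a_1,t_1),\dots,(a_r,t_r))$ with $0\le r\le d$, $1\le t_j\le T$, and consecutive actions distinct. To generate a situation from $z$, make a uniformly random $t_j$-subset of $P_{j,a_j}$ true for each $j\le r$. The other pool pieces are false. The padding is generated independently of the pool pieces.

Put $\nu(z)=\prod_j\lambda^-(t_j)$. By (4.2), the patterns of length $r$ have total weight at most $4^{-r}$. Let $\mathcal Z_a$ be the set of patterns of length less than $d$ that do not end in action $a$, including the empty pattern. For $z\in\mathcal Z_a$, define
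$$\omega_a(z\cdot(a,t))=\nu(z)\lambda^+(t),$$
where the dot denotes appending. By symmetry, all $\omega_a$ have the same total mass $Z$, and $Z\ge1$.

The environment draws $a$ uniformly, draws a pattern from $\omega_a/Z$, and generates a situation from it. The satisfactory action is $a$. Finally, the pieces are renamed by a uniformly random permutation, chosen once for the environment. This environment is $1$-solvable: check the pools from stage $d$ downwards.

Let $Y$ count the true pieces of $P_{j,a}$ in a random situation. Summing (4.2) over patterns of length at least $j$ gives
$$\mathbb Ee^{\beta Y}\le1+\frac1q\sum_{r\ge j}2q^r(4q)^{-(r-1)}\le1+11\cdot4^{-j}.\tag{4.3}$$

### 4.2.2 Analyzing the environments

**Step 3. Smooth responses imply unpredictability.** Fix a predictor with $m\ge1$ examples. Let $G_a(z)$ be the probability that it answers $a$ when the fresh situation is generated from $z$. This probability averages over the environment and the examples. For $z\in\mathcal Z_a$, define
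$$g(0)=G_a(z),\qquad g(t)=G_a(z\cdot(a,t))\quad(1\le t\le T).$$
We say that the construction *conceals* if, for every such predictor, each such $g$ is uniformly within $2^{1-d}$ of a polynomial of degree at most $d$.

**Lemma 4.4.** *A construction that conceals is $(m,8\cdot2^{-d})$-unpredictable.*

*Proof.* The interpolation identity and (4.2) give
$$\sum_t\lambda^+(t)g(t)\le g(0)+\sum_t\lambda^-(t)g(t)+6\cdot2^{-d}.$$
Multiply by $\nu(z)$ and sum over $\mathcal Z_a$. The set $\mathcal Z_a$ and its extensions by action $a$ are disjoint, and together they contain every pattern of length less than $d$. With $V=\sum_z\nu(z)$, we obtain
$$\sum_z\omega_a(z)G_a(z)\le\sum_z\nu(z)G_a(z)+6\cdot2^{-d}V.$$
The identity $\sum\lambda^+=1+\sum\lambda^-$ likewise gives $Z\ge V-4^{-d}$.

Sum over $a$, use $\sum_aG_a(z)=1$, and divide by $qZ$. The predictor is right with probability at most
$$(1+4^{-d})(1/q+6\cdot2^{-d})\le1/q+8\cdot2^{-d}.\qquad∎$$

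We verify concealment through the forward difference $\Delta g(t)=g(t+1)-g(t)$. The remainder in Newton's formula is at most $\binom T{d+1}\max|\Delta^{d+1}g|$. Therefore
$$\max|\Delta^{d+1}g|\le(6Kd)^{-(d+1)}\tag{4.4}$$
implies that $g$ is within $(e/6)^{d+1}\le2^{-d-1}$ of a polynomial of degree at most $d$.

To compute this difference, order the pool $P=P_{|z|+1,a}$ at random. Let $x_t$ be the fresh situation in which its first $t$ pieces are true, and let $v_1,\dots,v_{d+1}$ be the next pieces. If $F(x)$ is the probability of answer $a$ on $x$, then
$$\Delta^{d+1}g(t)=\mathbb E\sum_{J\subseteq[d+1]}(-1)^{d+1-|J|}F\big(x_t\cup\{v_i:i\in J\}\big).\tag{4.5}$$

**Lemma 4.5.** *There are concealing constructions with (i) $O(md^2+d^4)$ pieces, and (ii) $O(m^{3/2}d^3)$ pieces.*

**Step 4. Proof of (i): padding with clusters.** Put $B=24Kd$ and
$$|P_{j,a}|=2KdB\,\lceil11m4^{-j}+d\rceil.$$
The padding has $2(d+1)$ rows. Each row has $16m$ clusters of $B$ pieces. Each cluster receives a hidden *size*, independent and uniform on $\{0,\dots,B-1\}$, which is fixed for the environment. A situation chooses one cluster uniformly from each row and makes an initial segment of that size true. The total number of pieces is $O(md^2+d^4)$.

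Let $R$ be the set of pieces that are true in at least one example. Condition on:

- the examples before renaming, including their chosen clusters and the sizes of those clusters;
- the new names of the pieces in $R$;
- the clusters chosen by the fresh situation, and its true pieces in the pools of $z$.

The renaming outside $R$ is still uniform. Hence $F(x)\in[0,1]$ depends only on $x\cap R$ and $|x\setminus R|$.

Call the conditioning *bad* if $|R\cap P|>|P|/B$, or if fewer than $d+1$ of the fresh situation's clusters are unused by the examples. By (4.3) and Markov's inequality, the first event has probability at most $e^{-d}$. The second has probability at most $2^{2d+2}16^{-(d+1)}=4^{-d-1}$.

Suppose that the conditioning is good. Assign a different unused cluster to each $v_i$. Their sizes are independent uniform summands of $|x\setminus R|$. If $v_i\notin R$, including $v_i$ merely adds one to this count. For a bounded function $H$ and $U$ uniform on $\{0,\dots,B-1\}$,
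$$\big|\mathbb E[H(y+U+1)-H(y+U)]\big|\le(2/B)\|H\|_\infty.$$
So each $v_i\notin R$ contributes a factor of at most $2/B$ to a bound on (4.5), and each $v_i\in R$ contributes a factor of at most $2$. Any $r$ specified pieces among the $v_i$ all lie in $R$ with probability at most $B^{-r}$. Expanding the product gives
$$|\Delta^{d+1}g(t)|\le\mathbb E\prod_{i=1}^{d+1}\big(2\cdot\mathbf 1[v_i\in R]+2/B\big)\le(4/B)^{d+1}.$$
This is (4.4) for the conditional response.

Average the approximating polynomials, using zero for bad conditionings. The error is at most $2^{-d-1}+e^{-d}+4^{-d-1}\le2^{1-d}$. ∎

**Step 5. Proof of (ii): padding with independent noise.** Put $p=1/(m+1)$. Every pool has $M=\lceil p^{-3/2}\rceil T$ pieces. The padding has $d+1$ groups, each with
$$n_0=\lceil2e^3(6Kd)^2/p\rceil$$
pieces. In each situation, each padding piece is true independently with probability $p$. There are $O(m^{3/2}d^3)$ pieces in total.

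The *type* of a piece is the set of examples in which it is true. Condition on the examples before and after renaming. The renaming is then uniform within each type, so $F(x)$ depends only on the number of true pieces of each type.

Let $n_i$ count the pieces in padding group $i$ that have the same type as $v_i$. In the fresh situation they contribute an independent $\operatorname{Bin}(n_i,p)$ summand to the count that $v_i$ increments.

The mass functions of this summand and its shift by one have $L_1$ distance
$$\frac{\mathbb E\,|\operatorname{Bin}(n_i+1,p)-(n_i+1)p|}{(n_i+1)p(1-p)}\le\sqrt{\frac2{(n_i+1)p}}.$$
The absolute value of (4.5) is at most the expected product of these distances.

Let $r_i$ be the number of examples containing $v_i$. Given the pool pieces of the examples and the $v_i$, the $n_i$ are independent binomials with $n_0$ trials and success probabilities at least $p^{r_i}/e$. Since $\mathbb E[1/(\operatorname{Bin}(n_0,\pi)+1)]\le1/(n_0\pi)$, Jensen's inequality gives
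$$|\Delta^{d+1}g(t)|\le\Big(\frac{2e}{pn_0}\Big)^{(d+1)/2}\mathbb E\,p^{-\sum_ir_i/2}.$$

A single example contains $r$ specified pieces of $P$ with probability at most $(T/M)^r$. The examples are independent, so the last expectation is at most
$$(1+p^{-1/2}T/M)^{m(d+1)}\le(1+p)^{m(d+1)}\le e^{d+1}.$$
The choice of $n_0$ now gives (4.4). ∎

**Step 6. Adding selectors, and proof of Theorem 4.3.** Reserve $k-1$ groups of $\lfloor n/(2k)\rfloor$ pieces. In each situation, one uniformly chosen piece of each group is true. These choices form an *address*. There are $N_0=\Theta(n^{k-1})$ addresses, and $k-1$ levels of selectors can read the address.

For each address, take an independent environment from Lemma 4.5(i), all on the same $\lfloor n/3\rfloor$ further pieces. Unused pieces are false. The resulting environment is $k$-solvable. Set
$$m=\lceil2(\ell+1)/N_0\rceil+d.$$
Let $Y$ count how many of $\ell+1$ examples share the address of the fresh situation. Then $\mathbb E2^Y\le e^{(\ell+1)/N_0}$, so $\Pr[Y>m]\le2^{-d}$. Examples at other addresses are independent of the relevant environment, and a predictor could simulate them. By Lemma 4.4, the combined environment is $(\ell+1,9\cdot2^{-d})$-unpredictable.

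The construction needs $O(\ell d^2/N_0+d^4)$ pieces besides the address. We can therefore take $d$ to be a small constant times $\min\{n^{1/4},\sqrt{n^k/\ell}\}$, rounded down. Alternatively, Lemma 4.5(ii) with $m=\ell+1$ and no address allows a small constant times $n^{1/3}/\sqrt\ell$. Use the better choice. If it gives $d=0$, the theorem is trivial.

To make the environment uniform, let $\lfloor n/6\rfloor$ remaining pieces be fair coins. Draw $2^{\lfloor n/24\rfloor}$ situations and use the uniform distribution on them. Except with probability $2^{-\Omega(n)}$, they are distinct and $\ell+2$ draws from them repeat no index. So a predictor's success probability changes by only $2^{-\Omega(n)}$.

Lemma 4.1 gives the stated performance bound. A successful process has expected performance at least $\frac23\cdot\frac9{10}=0.6$, whereas $1/q\le0.5$. This gives the bound on $\Lambda$. ∎

## 4.3 RQ3: How many lives are sufficient?

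By Lemma 4.2 it suffices to construct probes. Throughout this section, $f$ is a perfect toolbox of depth $k$ and $1-b\ge\varepsilon/2$. Note that $u(x,f(x))=1-|D(x)|/q\ge0$.

We use the following standard polynomial. For an integer $w\ge1$ and $0<\eta<1/2$, there is a polynomial $\Psi$ of degree $r\le w$ with
$$r=O(\sqrt w\log(1/\eta)),\qquad\Psi(0)=1,\qquad|\Psi(y)|\le\eta\quad(y=1,\dots,w).\tag{4.6}$$
Take a rescaled Chebyshev polynomial, or use exact interpolation if that has smaller degree.

If $y$ is a sum of at most $M$ Boolean features, then $\Psi(y)$ is a linear combination of products of at most $r$ features. Its *weight*, the sum of the absolute coefficients, is at most $(2M+1)^r$. This follows from $\Psi(y)=\sum_i\Delta^i\Psi(0)\binom yi$ and $|\Delta^i\Psi(0)|\le2^i$.

### 4.3.1 Introducing the core of a sample

An individual can reduce the necessary degree by setting aside tests that it has seen to be true. The difficulty is that it might set aside early rules of $f$, whose order it does not know. We resolve this by selecting a random part of the sample.

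Given situations $x_1,\dots,x_m$, let $V_i$ be the set of tests true in $x_i$. For a set $Q$ of indices, put $V(Q)=\bigcup_{i\in Q}V_i$ and
$$\operatorname{load}_i(Q)=\sum_{C\in V_i}\frac1{|\{j\in Q:C\in V_j\}|}\qquad(i\in Q).$$
The loads sum to $|V(Q)|$, and they can only decrease when $Q$ grows. Put
$$\rho=\frac N{m+1}\sum_{j=1}^{m+1}\frac1j,\qquad w=\lceil\rho\ln(2e(m+1))\rceil.$$

Give each index an independent threshold $\rho(1+\xi_i)$, where $\xi_i$ is exponential with mean $1$. Call $Q$ *stable* if none of its loads exceeds its threshold. A union of stable sets is stable. The largest stable set is the *core*. It is found by repeatedly deleting an index whose load is too large.

Let $\operatorname{new}_Q(x)$ count the tests outside $V(Q)$ that are true in $x$. Call $x$ *light* if $\operatorname{new}_Q(x)\le w$ for the core $Q$.

### 4.3.2 Analyzing long lives

**Lemma 4.6.** *Let $m\ge0$, let $x_1,\dots,x_m,x$ be independent and identically distributed, and let $Q$ be the core of the first $m$. For every real-valued function $\operatorname{pos}$ on situations,*
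$$\Pr\big[x\text{ is light and }\operatorname{pos}(x)\le\operatorname{pos}(x_j)\text{ for all }j\in Q\big]\ge\frac1{2e(m+1)}.$$

*Proof.* First fix $m+1$ situations, and form their core using the same $\rho$. This core is never empty. Otherwise, the loads at the moments of deletion would sum to more than $(m+1)\rho$. But each test contributes at most $\sum_{j\le m+1}1/j$ to that sum, which contradicts the definition of $\rho$.

Fix a set $Q$ and $i\in Q$, and put $Q'=Q\setminus\{i\}$. Write $\operatorname{core}^{-i}$ for the core of the sample without $x_i$. We claim that
$$\Pr[\operatorname{core}=Q]\le e^{1-\operatorname{new}_{Q'}(x_i)/\rho}\,\Pr[\operatorname{core}^{-i}=Q'].\tag{4.7}$$

The core equals $Q$ exactly when both of the following hold.

- The set $Q$ is stable.
- There is no nonempty set $J$ outside $Q$ whose members all meet their thresholds in $Q\cup J$.

These events are independent, since they depend on different thresholds. The second event implies the corresponding event for $Q'$ in the smaller sample, because removing $x_i$ only increases loads. The first has probability
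$$\exp\Big(-\sum_{j\in Q}(\operatorname{load}_j(Q)/\rho-1)_+\Big).$$
When $i$ is removed, the other loads increase by a total of
$$|V(Q')|-\big(|V(Q)|-\operatorname{load}_i(Q)\big)=\operatorname{load}_i(Q)-\operatorname{new}_{Q'}(x_i).$$
The term for $i$ disappears, and $y-(y-1)_+\le1$ for all $y$. So the sum in the exponent increases by at most $1-\operatorname{new}_{Q'}(x_i)/\rho$. This proves (4.7).

Now draw the $m+1$ situations at random. Some member of their core minimizes $\operatorname{pos}$ within the core. Sum (4.7) over the pairs $(Q,i)$ in which $i$ is such a minimizer. By symmetry, in the notation of the lemma,
$$1\le e(m+1)\,\mathbb E\Big[e^{-\operatorname{new}_Q(x)/\rho}\,\mathbf 1[\operatorname{pos}(x)\le\operatorname{pos}(x_j)\ \forall j\in Q]\Big].$$
Situations that are not light contribute at most $e^{-w/\rho}\le1/(2e(m+1))$ to the expectation. ∎

**Theorem 4.7.** *For $3\le\ell\le n^k$, we have $\log\Lambda(n,\ell)=O(\sqrt{n^k/\ell}\,\log^3n)$.*

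*Proof.* The probe guesses for $\ell-3$ trials and keeps the first $m=\lfloor\varepsilon(\ell-3)/2\rfloor$ situations in which it failed. A binomial variable is at least the integer part of its mean with probability at least $1/2$. So with that probability the probe has enough failures; otherwise it returns any pair. Given enough failures, the retained situations are independent with distribution
$$\mu'(x)=\mu(x)\,u(x,f(x))/(1-b).$$

The probe computes their core $Q$. Here $w=O((n^k/\ell)\log^2n)$. Put
$$\pi=\frac1{2e(m+1)},\qquad\eta=\frac{\varepsilon\pi}{4N},$$
and take $\Psi$ from (4.6). Its degree is $r=O(\sqrt{n^k/\ell}\,\log^2n)$. The probe chooses $a$ uniformly. It lets $\phi$ be the indicator of being light, multiplied by $r+1$ independently and uniformly chosen tests.

Write $f$ as a list of rules $(C_j,a_j)$. Let $\operatorname{pos}(x)$ be the index of the first true test. Let $j^*$ be the least value of $\operatorname{pos}$ on the core, or the length of the list if the core is empty. All tests before $j^*$ lie outside $V(Q)$.

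Consequently, for $j\le j^*$ and light $x$, the count $y_j(x)=\sum_{i<j}C_i(x)$ is at most $w$. Thus $C_j(x)\Psi(y_j(x))$ is within $\eta$ of $\mathbf 1[\operatorname{pos}(x)=j]$. It follows that
$$\sum_{j\le j^*}\mathbb E_\mu\big[\mathbf 1[x\text{ light}]\,C_j(x)\Psi(y_j(x))\,u(x,a_j)\big]\ge(1-b)\,\mu'(x\text{ light},\ \operatorname{pos}(x)\le j^*)-N\eta.$$
By Lemma 4.6, the right side has mean at least $\varepsilon\pi/4$ over the choice of the core.

The left side is a linear combination of correlations of pairs that the probe can choose, with weight at most $N(2N+1)^r$. So the largest absolute correlation has mean at least $\varepsilon\pi/(4N(2N+1)^r)$. Given the core, the probe chooses a maximizing pair with probability at least $N^{-r-1}/q$. By Jensen's inequality its strength is $n^{-O(r+1)}$. Apply Lemma 4.2. ∎

### 4.3.3 Analyzing short lives

For short lives we need a probe that uses no experience. The following lemma supplies one. Klivans and Servedio obtained the corresponding degree bound for disjunctions of conjunctions (2004), and degree and weight bounds for a single decision list (2006). We need to control the weight for arbitrary conjunctions.

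**Lemma 4.8.** *Let $\mathcal F$ be a family of $s\le n^{O(1)}$ conjunctions of cues, and let $n^{-O(1)}\le\eta<1/2$. There are a function $W\ge1$ and functions $p_C$ such that*
$$|p_C(x)-W(x)C(x)|\le3\eta W(x)\qquad\text{for all }C\in\mathcal F\text{ and all }x.$$
*Each $p_C$ is a linear combination of conjunctions of $O(n^{1/3}\log n)$ cues, with weight $\exp(O(n^{1/3}\log^2n))$.*

*Proof.* Put $t=\lceil n^{2/3}\rceil$ and $J=\lfloor(2n/t)(1+2\ln s)\rfloor$. Let $\bar C$ be the set of negations of the cues of $C$. We say that $C$ is *alive* at a set $S$ of cues if $\bar C\cap S=\emptyset$.

Define *$j$-good* sets inductively. No set is $(-1)$-good. For $j\ge0$, a set $S$ is $j$-good if every $C$ alive at $S$ has fewer than $t$ cues $c\in\bar C$ for which $S\cup\{c\}$ is not $(j-1)$-good.

**Step 1. The empty set is $J$-good.** Suppose it is not. Starting with $S_0=\emptyset$, we perform steps $i=1,\dots,J+1$. At step $i$, the set $S_{i-1}$ is not $(J+1-i)$-good. So there are an alive conjunction $C_i$ and a set $B_i\subseteq\bar C_i$ of $t$ cues, each of which extends $S_{i-1}$ to a set that is not $(J-i)$-good. We form $S_i$ by adding one of these cues.

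To choose the cue, consider
$$\Phi_i=\sum_{C\text{ alive at }S_i}\exp\Big(\sum_{j\le i}|B_j\cap\bar C|/t\Big).$$
If $|B_i\cap\bar C|=yt$, a random cue from $B_i$ leaves $C$ alive with probability $1-y$. Since $(1-y)e^y\le1$, some choice keeps $\Phi_i\le\Phi_{i-1}\le s$.

The conjunction $C_i$ is alive at $S_{i-1}$, and $B_i\subseteq\bar C_i$. Hence $\sum_{j<i}|B_j\cap B_i|\le t\ln s$. If cue $c$ belongs to $m_c$ of the sets $B_i$, then
$$\sum_cm_c=(J+1)t,\qquad\sum_cm_c^2\le(J+1)t(1+2\ln s).$$
There are $2n$ cues, so the Cauchy–Schwarz inequality gives $(J+1)t\le2n(1+2\ln s)$. This contradicts the choice of $J$.

**Step 2. Building the functions.** Form a tree of sequences of cues, rooted at the empty sequence. A sequence $v$ of length $|v|=i$ has as children those extensions by one cue whose underlying set is $(J-i-1)$-good. The tree has depth at most $J$.

If $C$ is alive at $v$, fewer than $t$ cues of $\bar C$ label no edge leaving $v$. Let $y_{v,C}(x)$ count the true cues among those. Say that $x$ *reaches* $v$ if all cues of $v$ are true. With $\Psi$ from (4.6) for $w=t$, define
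$$W(x)=\sum_{v\text{ reached}}\eta^{-|v|},\qquad p_C(x)=\sum_{\substack{v\text{ reached}\\C\text{ alive at }v}}\eta^{-|v|}\,\Psi(y_{v,C}(x)).$$

Call a reached node *final* if none of its children is reached. At a final node, a conjunction that is not alive is false. An alive conjunction is true exactly when $y_{v,C}(x)=0$. So a final node contributes at most $\eta\cdot\eta^{-|v|}$ to $|p_C-WC|$.

Any other reached node contributes at most $2\eta^{-|v|}$. Each such node has a reached child whose term in $W$ is $1/\eta$ times its own. Their terms therefore sum to at most $\eta W$, and the total error is at most $3\eta W$.

The conjunctions in $p_C$ have at most $J+r=O(n^{1/3}\log n)$ cues, where $r$ is the degree of $\Psi$. The weight is at most $(2n+1)^J\eta^{-J}(4n+1)^r$. ∎

**Theorem 4.9.** *For $3\le\ell\le n^k$, we have $\log\Lambda(n,\ell)=O(n^{1/3}\log^2n)$.*

*Proof.* Apply Lemma 4.8 to the $s$ leaves of $f$, with $\eta=1/(6qs)$. Let $a_C$ be the action at leaf $C$. For all $x$ and $a$ we have $|u(x,a)|\le q\,u(x,f(x))$, since $u(x,\cdot)$ vanishes if $D(x)=A$ and otherwise $u(x,f(x))\ge1/q$. Hence
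$$\sum_Cp_C(x)\,u(x,a_C)\ge W(x)(1-3\eta qs)\,u(x,f(x))\ge u(x,f(x))/2.$$
The right side has mean at least $\varepsilon/4$. So some conjunction $\phi$ of $O(n^{1/3}\log n)$ cues and some action $a$ satisfy
$$|\operatorname{corr}(\phi,a)|\ge\exp(-O(n^{1/3}\log^2n)).$$
A uniformly random pair of this kind is a probe of strength $\exp(-O(n^{1/3}\log^2n))$. Apply Lemma 4.2. ∎

## 4.4 Summary of the results

Theorems 4.3, 4.7 and 4.9 give Table 4.1.

| Length of a life | Lower bound on $\theta$ | Upper bound on $\theta$ |
|---|---|---|
| $3\le\ell\le n^{o(1)}$ | $1/3$ | $1/3$ |
| $\ell=n^\alpha$, $0<\alpha<k-\frac12$ | $\max\{\frac14,\frac13-\frac\alpha2\}$ | $\min\{\frac13,\frac{k-\alpha}2\}$ |
| $\ell=n^\alpha$, $k-\frac12\le\alpha<k$ | $(k-\alpha)/2$ | $(k-\alpha)/2$ |

*Table 4.1: An entry $\theta$ stands for a lower or upper bound of $\exp(n^{\theta+o(1)})$ on the number of lives. The bounds match in the first and last rows.*

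# 5 Discussion

## 5.1 What evolution saves

There are $\exp(O(n^k\log n))$ distinct toolbox behaviors of depth $k$. A trial with a random action refutes a given toolbox with $er<1-\varepsilon$ with probability at least $\varepsilon/q$. After $O(n^k\log n)$ trials, an individual can therefore identify a good toolbox without help from evolution.

By Theorem 4.3, a process with polynomially many lives still needs $\ell=\Omega(n^k/\log^2n)$ in the worst case. Theorem 4.7 shows what larger savings cost. For $r\le\sqrt n$, shortening lives from $n^k$ to $n^k/r$ costs $\exp(\sqrt r)$ lives, up to polylogarithmic terms and factors in the exponent.

## 5.2 The role of the assumptions

The lower bound requires that fitness is the only information leaving a life. If an individual can report a single bit, it can report $Y$ from the proof of Lemma 4.2. FIND then succeeds with polynomially many lives of length one. Thus the inheritance of acquired information, for instance through culture, can make an exponential difference.

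An action known never to be satisfactory has the same effect. An individual can signal $Y$ by choosing that action instead of guessing. Our hard environments use every available action, which prevents this.

The hard environments are also constructed ones, with exponentially many situations. The theorem does not say that human environments resemble them. It says that the existence of a perfect toolbox does not, by itself, make adaptation by evolution and learning feasible.

## 5.3 Some last remarks

We have not determined the exponent in the middle row of Table 4.1, nor the logarithmic factors. Our upper bounds also use a purpose-built Darwinian process. Whether a simple mutation rule attains the same bounds remains open.
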